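# Convergence rates for the Bayesian inversion theory with non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, in the Ky Fan metric, the error of the posterior distribution in projected linear inverse problems with a weighted Gaussian prior and a known noise distribution. The rates obtained by Neubauer and Pikkarainen for normal noise are shown to require only a tail bound for the norm of the noise. The noise need not have a density or independent components. For source exponents $\mu\le\frac12$ the prior is theirs, and smoother Gaussian priors cover all larger exponents. For their prior, $0<\mu\le\frac12$, and every noise distribution with a density, we determine up to constants the worst case error over all operators under the best a priori weight.

## 1. Introduction

Let $T\in L(\mathcal X,\mathcal Y)$ act between real separable Hilbert spaces, and consider the equation

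$$Tx=y. \tag{1.1}$$

The available data are $Q_ny+E_n$, where $Q_n$ is the orthogonal projector onto an $n$-dimensional space $\mathcal Y_n$ and $E_n$ is a random vector in $\mathcal Y_n$ with known distribution. Together with a Gaussian prior, this distribution determines a posterior. We ask how fast the posterior approaches the solution of (1.1).

Building on [12], Neubauer and Pikkarainen [16, Theorem 4.1] answered this for $E_n\sim N(0,\sigma^2Q_n)$ under the restriction

$$\sigma nc^n\ge1\quad\text{for some } c>1. \tag{1.2}$$

They multiply the prior covariance by $\sigma^2/\alpha$. For a source condition with exponent $\mu\in(0,1]$ and a suitable $\alpha$, they obtain the Ky Fan rate

$$O\Big(\gamma_n^{2\mu}+(\sigma\sqrt n)^{\frac{2\mu}{2\mu+1}}\Big), \tag{1.3}$$

where $\gamma_n$ measures the discretization error. Their proof uses the explicit normal form of the posterior.

Contraction rates for Gaussian noise have since been studied in depth (see, e.g., [1, 2, 11, 15]). For other noise distributions, Bochkina [3] obtained Ky Fan rates, also in growing dimension, under smoothness conditions on the log-likelihood. The general theory of [10], carried over to inverse problems in [14], needs prior mass on Kullback–Leibler neighbourhoods. These have prior mass zero when the noise is bounded. Particular irregular models have been treated separately, as in [17]. The lifting results of [9] admit general noise, but they concern deterministic regularization methods and not the posterior belonging to that noise.

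Our main result, Theorem 4.1, makes no regularity assumption on the likelihood. It assumes that

$$\mathbb P(\|E_n\|>t\eta)\le e^{-Nt^p}\quad(t\ge1),\qquad N\ge n+\ln(1/\eta),$$

where $\eta\le 1$ and the exponent $p\in(0,1]$ is determined by $\mu$ and the prior. For a suitable weight it gives (1.3) with $\eta$ in place of $\sigma\sqrt n$. The noise may be discrete, singular or dependent, and (1.2) is not needed. The prior of [16] can be used for $\mu\le\frac12$, and smoother Gaussian priors allow every $\mu>\frac12$. Corollary 4.2 contains the theorem of [16] as a special case. For normal noise we do not claim faster rates than the known ones.

Two lower bounds show the limits of such an extension for the prior of [16].

- For noise with a density, the tail condition is necessary if the rate is to hold uniformly in $T$ with a weight independent of $T$ (Theorem 4.4). For instance, for Laplace noise, $0<\mu\le\frac12$ and (1.2), the correct noise level is $\sigma n$.
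- For $\mu>\frac12$, the prior and parameter choice of [16] fail to give (1.3) for some sub-Gaussian noise distributions (Theorem 3.2).

The upper bounds rest on reading the Bayes formula as a kernel average with respect to the noise distribution. This lets us use a covering argument from distribution-free kernel regression [6, 7] in place of the Kullback–Leibler condition. Smoothness enters through a variational inequality in the spirit of [13]. Theorem 4.4 quantifies the classical observation that a light-tailed prior can overrule a likelihood with heavier tails [5].

Section 2 contains the basic inequality for the posterior. Finite dimensional problems are treated in Section 3, and Section 4 returns to (1.1).

## 2. Preliminaries

We write $\ell(t):=\max\{0,\ln(1/t)\}$, denote closed balls by $B(u,r)$, and denote the point measure at $x$ by $\delta_x$.

**Definition 2.1.** *For Borel probability measures $M_1,M_2$ and random variables $X_1,X_2$ in a separable metric space with metric $d$, the* Prokhorov *and* Ky Fan metrics *are*

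$$\rho_{\rm P}(M_1,M_2):=\inf\{\varepsilon>0: M_1(B)\le M_2(B^\varepsilon)+\varepsilon\text{ for all Borel sets }B\},$$

$$\rho_{\rm K}(X_1,X_2):=\inf\{\varepsilon>0:\mathbb P(d(X_1,X_2)>\varepsilon)<\varepsilon\},$$

*where $B^\varepsilon$ is the $\varepsilon$-neighbourhood of $B$. For random measures, $\rho_{\rm K}$ is formed with $d=\rho_{\rm P}$.*

For a random measure $M$ the definitions give

$$\rho_{\rm K}(M,\delta_x)<\varepsilon\ \Longrightarrow\ \mathbb P\big(M\{d(\cdot,x)>\varepsilon\}>\varepsilon\big)<\varepsilon\ \Longrightarrow\ \rho_{\rm K}(M,\delta_x)\le\varepsilon. \tag{2.1}$$

Let $H$ be an $n$-dimensional Euclidean space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $A$ map $H$ linearly and bijectively onto a Euclidean space with norm $\|\cdot\|$. Consider $Y=AX+E$, where $X\sim N(x_0,\tau^2I)$ and $E$ is independent of $X$ with an arbitrary distribution $\nu$.

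With respect to the product of Lebesgue measure and $\nu$, the pair $(Y,E)$ has a density proportional to $\exp(-|A^{-1}(y-e)-x_0|^2/(2\tau^2))$. Since $X=A^{-1}(Y-E)$, this defines the posterior for every $y$. If $\nu$ has a density, the result is the usual Bayes formula.

Now let the data be $Ax^\dagger+E$ for a fixed $x^\dagger$, and put $z:=x^\dagger-x_0$. The posterior $M_{\rm post}$ is then given by

$$\int g(x-x^\dagger)\,M_{\rm post}(dx)=\frac{\int g(h)w(h)\,\nu(de)}{\int w(h)\,\nu(de)},\qquad h=A^{-1}(E-e), \tag{2.2}$$

where $w(h):=\exp\big(-\tau^{-2}(\tfrac12|h|^2+(z,h))\big)$. Its mean $X_{\rm post}$ exists because $|h|w(h)$ is bounded. We abbreviate

$$\operatorname{err}:=\max\{\rho_{\rm K}(X_{\rm post},x^\dagger),\ \rho_{\rm K}(M_{\rm post},\delta_{x^\dagger})\}.$$

The next proposition is a version of the covering lemma in [6, 7]. We prove it because the dependence on $n$ matters here.

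**Proposition 2.2.** *For every finite Borel measure $\nu_0$ on $H$, every $a>0$ and every $v\in H$,*

$$\int\frac{e^{-|u-v|^2/a^2}}{\nu_0(B(u,a\sqrt n))}\,\nu_0(du)\le3^n.$$

**Proof.** In orthonormal coordinates, divide $H$ into the cubes $v+a(k+[0,1)^n)$, $k\in\mathbb Z^n$. The ball $B(u,a\sqrt n)$ contains the cube in which $u$ lies. Each cube therefore contributes at most the supremum of the numerator over it. These suprema add up to $(2\sum_{j\ge0}e^{-j^2})^n\le3^n$. ∎

**Proposition 2.3.** *Let $\psi,\chi:[0,\infty)\to[0,\infty)$ be nondecreasing, and suppose that*

$$|(z,h)|\le\tfrac14|h|^2+\psi(\|Ah\|)\qquad\text{for all }h\in H. \tag{2.3}$$

*Then, for every $\nu$ and every $\eta>0$,*

$$\begin{aligned}&\mathbb E\Big[1_{\{\|E\|\le\eta\}}\int\exp\Big(\frac{|x-x^\dagger|^2}{8\tau^2}+\chi(\|A(x-x^\dagger)\|)\Big)M_{\rm post}(dx)\Big]\\&\qquad\le \exp\Big(8n+\frac{\psi(2\eta)}{\tau^2}\Big)\ \mathbb E\exp\Big(\chi(\eta+\|E\|)+\frac{\psi(\eta+\|E\|)}{\tau^2}\Big).\end{aligned} \tag{2.4}$$

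**Proof.** By (2.3),

$$\exp\Big(-\frac{3|h|^2}{4\tau^2}-\frac{\psi(\|Ah\|)}{\tau^2}\Big)\le w(h)\le\exp\Big(-\frac{|h|^2}{4\tau^2}+\frac{\psi(\|Ah\|)}{\tau^2}\Big).$$

Put $a^2:=8\tau^2$ and $\nu_0(B):=\mathbb P(A^{-1}E\in B,\ \|E\|\le\eta)$. Fix a realization with $\|E\|\le\eta$, and let $u:=A^{-1}E$.

In the denominator of (2.2), keep only those $e$ with $\|e\|\le\eta$ and $|h|\le a\sqrt n$. For them $\|Ah\|\le2\eta$, so the denominator is at least

$$\exp\big(-6n-\psi(2\eta)/\tau^2\big)\,\nu_0(B(u,a\sqrt n)).$$

For the integrand in (2.4), the numerator is at most

$$\int e^{-|u-A^{-1}e|^2/a^2}\exp\big(\chi(\eta+\|e\|)+\psi(\eta+\|e\|)/\tau^2\big)\,\nu(de).$$

Integrate the quotient with respect to $\nu_0(du)$, interchange the integrals, and apply Proposition 2.2 with $v=A^{-1}e$. Since $3^n\le e^{2n}$, this gives (2.4). ∎

Exponential moments of this kind control both Ky Fan distances.

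**Proposition 2.4.** *Let $\operatorname{err}$ be formed with any norm $\|\cdot\|_*$ on $H$. Let $G$ be an event, $N\ge1$ and $p,r,k>0$. If*

$$\mathbb E\Big[1_G\int\exp\big(N(\|x-x^\dagger\|_*/r)^p\big)M_{\rm post}(dx)\Big]\le e^{kN},$$

*then $\operatorname{err}\le Cr+\mathbb P(G^c)+e^{-N}$, where $C$ depends only on $p$ and $k$.*

**Proof.** By Markov's inequality, the inner integral is at most $e^{(k+1)N}$ outside an event of probability at most $\mathbb P(G^c)+e^{-N}$. Outside that event,

$$M_{\rm post}\{\|x-x^\dagger\|_*>tr\}\le e^{N(k+1-t^p)}\qquad(t>0).$$

At $t_0:=(k+2)^{1/p}$ the right-hand side equals $e^{-N}$. For $t\ge t_0$ it is at most $e^{k+1-t^p}$, so integration in $t$ gives $\|X_{\rm post}-x^\dagger\|_*\le Cr$. The assertion follows from Definition 2.1 and (2.1). ∎

We also need two standard facts. Call $E$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle u,E\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Averaging over $u\sim N(0,(2\sigma^2)^{-1}I)$ and using Markov's inequality gives

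$$\mathbb Ee^{\|E\|^2/(4\sigma^2)}\le2^{n/2},\qquad\mathbb P(\|E\|>t\sigma\sqrt{8N})\le e^{-Nt^2}\quad(N\ge n,\ t\ge1). \tag{2.5}$$

Next, if $\xi$ is standard normal in $\mathbb R^k$ and $a\in\mathbb R^k$, then

$$\mathbb P(|a+\tau\xi|>\varepsilon)\le\varepsilon\le\tfrac14\quad\Longrightarrow\quad|a|\le\varepsilon\ \text{ and }\ \tau^2(k+\ell(\varepsilon))\le6\varepsilon^2. \tag{2.6}$$

Indeed, $|a+\tau\xi|\ge|a|$ with probability at least $\frac12$. Moreover, Anderson's inequality gives $\mathbb P(\tau|\xi|>\varepsilon)\le\varepsilon$. The bounds $\mathbb P(|\xi|>\sqrt k/2)>\frac14$ and $\mathbb P(|\xi_1|>t)\ge\frac12e^{-t^2}$ then yield $\varepsilon^2/\tau^2\ge\max\{k/4,\ell(\varepsilon)/2\}$.

## 3. Convergence analysis in finite dimensions

We first keep the prior fixed. Let $A\in\mathbb R^{m\times n}$ be arbitrary, let $y\in\mathcal R(A)$, and let the prior of $X$ be $N(x_0,\Gamma)$ with $\Gamma$ positive definite. Equip $\mathbb R^n$ with $|x|:=(x^T\Gamma^{-1}x)^{1/2}$. The generalized inverse $A^\dagger$, the orthogonal projector $P$ onto $\mathcal N(A)$, and the solution $x^\dagger$ of $Ax=y$ closest to $x_0$ all refer to this norm.

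Let $M^\dagger$ be the distribution of $x^\dagger+P(X-x_0)$. This is the limit found for normal noise in [16, Theorem 3.1].

**Theorem 3.1.** *Let the data be $y+E$, where $E$ has any distribution, and put $c:=\exp(\frac12(|x^\dagger-x_0|+1)^2)$. If $0<\varepsilon\le1$ and $\mathbb P(|A^\dagger E|>\varepsilon/2)\le\varepsilon^2/(4c)$, then*

$$\rho_{\rm K}(M_{\rm post},M^\dagger)\le\varepsilon.$$

*In particular, the rate is $O(\sigma\sqrt{1+|\ln\sigma|})$, uniformly over all $\sigma$-sub-Gaussian noise distributions.*

**Proof.** Put $U:=A^\dagger E$ and $F:=(I-AA^\dagger)E$. Observing $AX+E$ is equivalent to observing $(I-P)X+U$ and $F$. The component $PX$ is independent of $((I-P)X,E)$. Hence $M_{\rm post}$ is the convolution of $M^\dagger$ with the distribution of $h$ in (2.2). Here (2.2) is applied on $\mathcal N(A)^\perp$, with the identity as operator, $\tau=1$, and the conditional distribution of $U$ given $F$ as $\nu$.

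Let $\pi:=\mathbb P(|U|>\varepsilon/2\mid F)$. By Markov's inequality, $|U|\le\varepsilon/2$ and $\pi\le\varepsilon/(2c)$ hold outside an event of probability at most $3\varepsilon/4$. The weight $e^{-|z+h|^2/2}$, which is proportional to $w$, is at most $1$ everywhere and at least $1/c$ for $|h|\le1$. So outside that event the posterior probability of $|h|>\varepsilon$ is at most $c\pi/(1-\pi)\le\varepsilon$, and therefore $\rho_{\rm P}(M_{\rm post},M^\dagger)\le\varepsilon$. The last assertion follows from (2.5). ∎

With a weighted prior, the constant $c$ would grow exponentially in $\tau^{-2}$. Proposition 2.3 avoids this loss. We return to the setting of (2.2).

**Theorem 3.2.** *Let $\tau^2=\sigma^2/\alpha$ and $b^2:=\alpha\big((\alpha I+A^*A)^{-1}z,z\big)$. There are absolute constants $c,C>0$ such that the following hold.*

*(i) For every $\sigma$-sub-Gaussian noise distribution,*

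$$\operatorname{err}\le C\big(b+\tau\sqrt{n+\ell(\tau)}\big).$$

*(ii) Suppose that at least $n/2$ eigenvalues of $A^*A$ are at most $\alpha$. Then, for some $\sigma$-sub-Gaussian noise distribution, both $\rho_{\rm K}(X_{\rm post},x^\dagger)$ and $\rho_{\rm K}(M_{\rm post},\delta_{x^\dagger})$ are at least*

$$c\min\big\{1,\ b+\tau\sqrt{n+\ell(\tau)}\big\}.$$

**Proof.** (i) The Cauchy–Schwarz inequality gives

$$|(z,h)|\le b\big(|h|^2+\|Ah\|^2/\alpha\big)^{1/2}\le2b^2+\tfrac18\big(|h|^2+\|Ah\|^2/\alpha\big).$$

So (2.3) holds with $\psi(t)=2b^2+t^2/(8\alpha)$. Put $N:=n+\ell(\tau)+b^2/\tau^2$ and $\eta:=\sigma\sqrt{8N}$. Then

$$\psi(2\eta)/\tau^2\le6N,\qquad\psi(\eta+\|E\|)/\tau^2\le4N+\|E\|^2/(4\sigma^2).$$

By (2.5), the right-hand side of (2.4) with $\chi=0$ is at most $e^{19N}$, and $\mathbb P(\|E\|>\eta)\le e^{-N}\le\tau$. Now apply Proposition 2.4 with $p=2$ and $r=\tau\sqrt{8N}$.

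(ii) Let $H_1$ be a subspace of dimension $k\ge1$ on which $\|Ah\|\le2\sqrt\alpha\,|h|$. Let $\Pi$ be its orthogonal projector and $\xi$ a standard normal vector in $H_1$. Then $E:=\frac\tau2A\xi$ is $\sigma$-sub-Gaussian, and (2.2) gives

$$M_{\rm post}=N\big(x^\dagger+\tfrac15(2\tau\xi-\Pi z),\ \tfrac15\tau^2\Pi\big).$$

Suppose that one of the two distances is less than $\varepsilon\le\frac14$. By (2.1) and (2.6), in either case $\mathbb P(|X_{\rm post}-x^\dagger|>\varepsilon)<\varepsilon$. Apply (2.6) to $X_{\rm post}-x^\dagger$ and use $\ell(\tau)\le\ell(\varepsilon)+\varepsilon^2/\tau^2$. This yields

$$|\Pi z|+\tau\sqrt{k+\ell(\tau)}\le C\varepsilon.$$

It remains to find one choice of $H_1$ with $k\ge n/2$ and one with $|\Pi z|\ge b/2$; the better of the two proves (ii). For the first, take the span of the eigenvectors with eigenvalue at most $\alpha$.

For the second, let $b>0$ and $g:=\alpha(\alpha I+A^*A)^{-1}z/b$. Then $(z,g)=b$ and $|g|^2+\|Ag\|^2/\alpha=1$. Choose a unit eigenvector $u$ with eigenvalue at most $\alpha$ and $(z,u)\ge0$, so that also $(g,u)\ge0$. We obtain

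$$1\le|g+u|\le2,\qquad\|A(g+u)\|\le2\sqrt\alpha,\qquad(z,g+u)\ge b.$$

Thus the span of $g+u$ has the required properties. ∎

Part (ii) shows that the factor $\sqrt n$ cannot be removed uniformly over sub-Gaussian noise, even for the posterior mean.

## 4. Convergence analysis in infinite dimensions

We use the discretization of [16]. Let $\Gamma$ be an injective positive trace class operator on $\mathcal X$, and let $\mathcal X_\Gamma:=\mathcal R(\Gamma^{1/2})$ with $\|x\|_\Gamma:=\|\Gamma^{-1/2}x\|$. From now on $T$ is regarded as an operator on $\mathcal X_\Gamma$. As such it is Hilbert–Schmidt, with adjoint $T^\#=\Gamma T^*$.

Let $\mathcal Y_n\subset\overline{\mathcal R(T)}$, with $Q_n\to I$ pointwise on $\overline{\mathcal R(T)}$, and put

$$K:=T^\#T,\quad K_n:=T^\#Q_nT,\quad\mathcal X_n:=T^\#\mathcal Y_n,\quad\gamma_n:=\|(I-Q_n)T\|_{\mathcal X_\Gamma,\mathcal Y}.$$

Then $\gamma_n\to0$. Let $P$ and $P_n$ be the orthogonal projectors of $\mathcal X_\Gamma$ onto $\mathcal N(T)$ and $\mathcal X_n$. We have $P_nP=0$ and $Q_nT=Q_nTP_n$, and $A:=Q_nT|_{\mathcal X_n}$ is a bijection onto $\mathcal Y_n$.

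Assume that $x_0\in\mathcal X_\Gamma$, that $y\in\mathcal D(T^\dagger)$, and that $x^\dagger:=T^\dagger y$ satisfies

$$(I-P)x_0-x^\dagger=K^\mu v,\qquad v\in\mathcal N(T)^\perp,\quad\|v\|_\Gamma\le L. \tag{4.1}$$

With $x_n^\dagger:=P_nx^\dagger$, the data are $Ax_n^\dagger+E_n$. For $s\ge0$ we consider on $(\mathcal X_n,\|\cdot\|_\Gamma)$ the prior

$$N(P_nx_0,\tau^2\Lambda),\qquad\Lambda:=P_nK^s|_{\mathcal X_n}. \tag{4.2}$$

The operator $\Lambda$ is positive definite because $\mathcal X_n\subset\mathcal N(K)^\perp$. For $s=0$ and $\tau^2=\sigma^2/\alpha$, this is the weighted prior of [16]. In this section

$$\operatorname{err}:=\max\{\rho_{\rm K}(X_{\rm post},x_n^\dagger),\ \rho_{\rm K}(M_{\rm post},\delta_{x_n^\dagger})\}$$

is formed with $\|\cdot\|_\Gamma$. Note that $\rho_{\rm K}(X_{\rm post},x^\dagger)\le\|(I-P_n)x^\dagger\|_\Gamma+\operatorname{err}$.

**Theorem 4.1.** *Let (4.1) hold with $\mu>0$. Let $s\ge0$ satisfy $\mu-\frac12\le s<2\mu$, and put*

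$$\theta:=\frac{2\mu}{2\mu+1},\qquad p:=\frac{4\mu-2s}{2\mu+1}\in(0,1].$$

*Suppose that, for some $e_0\in\mathcal Y_n$, $\eta\in(0,1]$ and $N\ge n+\ell(\eta)$,*

$$\mathbb P(\|E_n-e_0\|>t\eta)\le e^{-Nt^p}\qquad\text{for all }t\ge1. \tag{4.3}$$

*Choose $\tau^2=\kappa\eta^p/N$ with $\kappa>0$ and $\kappa\ge16L^2+4(s+1)L$. Then the posterior for the prior (4.2) satisfies*

$$\operatorname{err}\le C\big(\gamma_n^{2\mu}+\eta^\theta\big), \tag{4.4}$$

*where $C$ depends only on $\mu$, $s$ and $\kappa$.*

**Proof.** We apply Section 2 to $H=\mathcal X_n$ with $(h,h'):=\langle\Lambda^{-1}h,h'\rangle_\Gamma$. Here $z=-P_nK^\mu v$. Formula (2.2) involves only differences of noise values, so we may assume $e_0=0$.

Let $h\in H$ and $g:=\Lambda^{-1}h$. Then $h=P_nK^sg$, and hence

$$|h|=\|K^{s/2}g\|_\Gamma,\quad Ah=Q_nTK^sg,\quad\|h\|_\Gamma\le\|K^sg\|_\Gamma,\quad|(z,h)|\le L\|K^\mu g\|_\Gamma.$$

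Put $d:=\|K^{s+1/2}g\|_\Gamma=\|TK^sg\|$. The interpolation inequality for powers of $K$ (see [8]) and Young's inequality give

$$d\le\|Ah\|+\gamma_n\|K^sg\|_\Gamma\le\|Ah\|+\gamma_n|h|^{\frac1{s+1}}d^{\frac s{s+1}}\le\|Ah\|+\frac{\gamma_n^{s+1}|h|+sd}{s+1}.$$

Thus $d\le(s+1)\|Ah\|+\gamma_n^{s+1}|h|$. Let $\frac s2\le r\le s+\frac12$, and let $\lambda>0$ with $\lambda\ge\gamma_n$. Splitting the spectrum of $K$ at $\lambda^2$, we find

$$\begin{aligned}\|K^rg\|_\Gamma&\le\lambda^{2r-s}|h|+\lambda^{2r-2s-1}d\\&\le2\lambda^{2r-s}|h|+(s+1)\lambda^{2r-2s-1}\|Ah\|.\end{aligned} \tag{4.5}$$

Set $\Delta:=\max\{\eta,\gamma_n^{2\mu+1}\}$. Using (4.5) with $r=\mu$ and $\lambda^{2\mu+1}=\max\{\Delta,\|Ah\|\}$, we get

$$|(z,h)|\le\tfrac14|h|^2+\big(4L^2+(s+1)L\big)\lambda^{4\mu-2s}.$$

So (2.3) holds with $\psi(t):=\frac\kappa4(\Delta^p+t^p)$.

Put $N':=N(\Delta/\eta)^p\ge N$, $\chi(t):=\frac N4(t/\eta)^p$ and $W:=(\|E_n\|/\eta)^p$. Since $p\le1$,

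$$\frac{\psi(2\eta)}{\tau^2}\le\frac34N',\qquad\chi(\eta+\|E_n\|)+\frac{\psi(\eta+\|E_n\|)}{\tau^2}\le\frac34N'+\frac N2W.$$

By (4.3),

$$\mathbb Ee^{NW/2}\le e^{N/2}+\int_1^\infty\frac N2e^{-Nu/2}\,du=e^{N/2}+e^{-N/2}\le e^N.$$

The right-hand side of (2.4) is therefore at most $e^{11N'}$. The exponent on its left-hand side equals $N'J(x-x_n^\dagger)$, where

$$J(h):=\frac{|h|^2}{8\kappa\Delta^p}+\frac14\Big(\frac{\|Ah\|}\Delta\Big)^p.$$

Finally, (4.5) with $r=s$ and $\lambda^{2\mu+1}=\Delta$ yields

$$\|h\|_\Gamma\le\Delta^\theta\big(2\Delta^{-p/2}|h|+(s+1)\Delta^{-1}\|Ah\|\big).$$

Consequently $(\|h\|_\Gamma/\Delta^\theta)^p\le C_1(1+J(h))$ with $C_1:=\max\{32\kappa,4(s+1)\}$. Proposition 2.4 now applies with $N'$ in place of $N$, $k=12$, radius $C_1^{1/p}\Delta^\theta$ and $G=\{\|E_n\|\le\eta\}$. It gives $\operatorname{err}\le C\Delta^\theta+2e^{-N}$. Since $e^{-N}\le\eta\le\eta^\theta$, this proves (4.4). ∎

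For $\sigma$-sub-Gaussian noise, (2.5) shows that (4.3) holds with $N=n+\ell(\sigma)$ and $\eta=\sigma\sqrt{8N}$. Under (1.2) we have $N=O(n)$, so (4.4) becomes (1.3), now for every $\mu>0$.

Suppose in addition that the singular values of $T$ are of order $j^{-a}$ and that $\gamma_n=O(n^{-a})$. Then $n\sim\sigma^{-2/(4\mu a+2a+1)}$ gives the rate $\sigma^{4\mu a/(4\mu a+2a+1)}$. This is the minimax rate for Gaussian white noise (see [4]).

Heavier tails are also covered. Let the coordinates $E_{n,i}$ in some orthonormal basis be independent with $\mathbb E\exp(|E_{n,i}/\sigma|^q)\le e$, where $0<q\le2$. Since $\|E_n\|^q\le\sum_i|E_{n,i}|^q$, Markov's inequality gives (4.3) for $p\le q$ with

$$N=n+\ell(\sigma),\qquad\eta=\sigma(2N)^{1/q}. \tag{4.6}$$

The requirement $p\le q$ is met by taking $s$ close to $2\mu$.

The next result keeps both the prior and the parameter $\alpha$ of [16].

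**Corollary 4.2.** *Let (4.1) hold, $s=0$ and $\tau^2=\sigma^2/\alpha$. Assume one of the following.*

*(a) $0\le\mu\le\frac12$, and $E_n$ is $\sigma$-sub-Gaussian.*

*(b) $0\le\mu\le1$, and $E_n=E'+E''$ with independent summands, $E'\sim N(0,\sigma^2Q_n)$ and $\|E''\|\le\sigma\sqrt n$.*

*Then, with an absolute constant $C$,*

$$\operatorname{err}\le C\big(L(\alpha+\gamma_n^2)^\mu+\tau\sqrt{n+\ell(\tau)}\big).$$

*For $\mu=0$, we have $\operatorname{err}\to0$ whenever $n\to\infty$, $\alpha\to0$ and $\sigma^2n/\alpha\to0$.*

**Proof.** Put $\beta:=\alpha+\gamma_n^2$. From $0\le K-K_n\le\gamma_n^2I$ we get $\beta I+K\le(2\beta/\alpha)(\alpha I+K_n)$. Since $P_n$ commutes with $K_n$, the quantity $b$ of Theorem 3.2 satisfies

$$b^2\le2\beta\langle(\beta I+K)^{-1}K^{2\mu}v,v\rangle_\Gamma.$$

This is at most $2L^2\beta^{2\mu}$ for $\mu\le\frac12$. For $\mu=0$ it tends to zero with $\beta$, because $v\perp\mathcal N(K)$. Theorem 3.2(i) settles case (a).

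In case (b), condition on $E''$. The posterior becomes a mixture of normal distributions with covariance at most $\tau^2I$. Their means differ from $x_n^\dagger$ by

$$-\alpha(\alpha I+K_n)^{-1}z+(\alpha I+K_n)^{-1}T^\#(E'+E''-e),\qquad\|e\|\le\sigma\sqrt n.$$

The first term has norm at most $b$. Its norm is also at most $2L\beta^\mu$, because $\|\alpha(\alpha I+K_n)^{-1}(\beta I+K)\|\le2\beta$ and $\|(\beta I+K)^{-1}K^\mu\|\le\beta^{\mu-1}$. The second term has norm at most $(\|E'\|+2\sigma\sqrt n)/(2\sqrt\alpha)$. It remains to apply (2.5), with $N=n+\ell(\tau)$, to $E'$ and to each centred mixture component. ∎

With $E''=0$, (1.2) and the parameter choices of [16], this is [16, Theorem 4.1].

Case (a) does not extend to $\mu>\frac12$. To see this, let $v\ne0$, and let $\alpha=(\sigma\sqrt n)^{2/(2\mu+1)}$ tend to zero so slowly that (1.2), $\gamma_n^2\le\alpha$ and $n\alpha\ge2\operatorname{tr}K$ hold. Then at most $n/2$ eigenvalues of $K_n$ exceed $\alpha$, and

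$$b^2\ge\frac{\alpha}{\alpha+\|K\|}\,\|P_nK^\mu v\|_\Gamma^2.$$

By Theorem 3.2(ii), some $\sigma$-sub-Gaussian noise distributions produce an error of order at least $\sqrt\alpha$, whereas (1.3) is $O(\alpha^\mu)$.

If one is willing to modify the likelihood, no tail condition is needed.

**Corollary 4.3.** *Let (4.1) hold with $\mu,s,p,\theta$ as in Theorem 4.1. Let $E_n$ have any distribution with $\rho_{\rm K}(E_n,0)<\eta<1$. Compute the posterior using the conditional distribution of $E_n$ given $\|E_n\|\le\eta$ as the noise model. Then (4.4) holds for every $0<\tau^2\le\eta^p/(n+\ell(\eta))$, with $C$ depending only on $\mu$, $s$ and $L$.*

**Proof.** The conditional distribution satisfies (4.3) for every $N$. Apply Theorem 4.1 conditionally on $\|E_n\|\le\eta$, with $\kappa:=\max\{1,16L^2+4(s+1)L\}$ and $N:=\kappa\eta^p/\tau^2$. The complementary event has probability less than $\eta$. ∎

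We finally show that, for the exact posterior and $s=0$, condition (4.3) identifies the correct noise level. For $E\sim\nu$ in $\mathbb R^n$, define

$$\eta_p(\nu):=\inf\big\{\eta>0:\ \exists\,e_0\ \ \forall t\ge1:\ \mathbb P(\|E-e_0\|>t\eta)\le e^{-(n+\ell(\eta))t^p}\big\},$$

with $\inf\emptyset=\infty$. Take $\mathcal X=\mathcal Y=\mathbb R^n$, $\Gamma=Q_n=I$, $x_0=0$ and $s=0$, and put

$$\mathcal E_\mu(\nu):=\inf_{\tau>0}\ \sup_{T,\,x^\dagger}\ \rho_{\rm K}(M_{\rm post},\delta_{x^\dagger}).$$

The supremum is over all invertible $T$ and all $x^\dagger$ satisfying (4.1) with $L=1$. Thus, as in [16], the weight may depend on the noise, on $n$ and on $\mu$, but not on $T$.

**Theorem 4.4.** *Let $\mu>0$, $\theta=2\mu/(2\mu+1)$ and $p=2\theta$. For every $n$ and every $\nu$ with a Lebesgue density,*

$$\mathcal E_\mu(\nu)\ge c_\mu\min\{1,\eta_p(\nu)^\theta\}.$$

*If $\mu\le\frac12$, then also $\mathcal E_\mu(\nu)\le C_\mu\min\{1,\eta_p(\nu)^\theta\}$. The positive constants depend only on $\mu$.*

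**Proof.** The upper bound follows from Theorem 4.1 with $\gamma_n=0$ and from $\rho_{\rm K}\le1$.

For the lower bound, suppose that for some $\tau$ the supremum is less than $\varepsilon\le\frac14$. We show that $\eta_p(\nu)\le4D\varepsilon^{1/\theta}$, where $D\ge1$ is a sufficiently large constant depending only on $\mu$.

*Step 1: the weight is small.* Let $f$ be the density of $\nu$, and take $T=\lambda I$ and $x^\dagger=0$. The posterior density with respect to $\pi:=N(0,\tau^2I)$ is proportional to $f(E-\lambda x)/f(E)$. As $\lambda\to0$,

$$\mathbb E\int\Big|\frac{f(E-\lambda x)}{f(E)}-1\Big|\,\pi(dx)\le\int\|f(\cdot-\lambda x)-f\|_{L^1}\,\pi(dx)\to0.$$

So the posterior tends to $\pi$ in total variation, in probability. By (2.1), $\pi\{\|x\|>\varepsilon\}\le\varepsilon$, and (2.6) gives

$$\varepsilon^2/\tau^2\ge(n+\ell(\varepsilon))/6. \tag{4.7}$$

*Step 2: a separation estimate.* Let $S,S'$ be Borel sets with $\nu(S)\ge\frac14$. Let $u$ be a unit vector, and let $k\ge1$ and $d>0$ satisfy $d^\theta\ge4k^2\varepsilon$. Suppose that

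$$\langle e'-e,u\rangle\ge d,\qquad\|e'-e\|\le kd\qquad(e\in S,\ e'\in S').$$

We claim that

$$\nu(S')\le2\exp\big(-d^p/(4k^2\tau^2)\big). \tag{4.8}$$

Put $t:=k^2d$ and $\lambda:=t^{1/(2\mu+1)}$, and take $T=\lambda I$ and $x^\dagger=\lambda^{2\mu}u$. When $E=e$, formula (2.2) gives the noise value $e'$ a weight proportional to

$$\exp\big(-\|tu+e-e'\|^2/(2\lambda^2\tau^2)\big).$$

Since $\nu(S)\ge\varepsilon$, (2.1) provides an $e\in S$ for which the set $\{\|e-e'\|\le\lambda\varepsilon\}$ has posterior probability at least $\frac12$. We have $\lambda\varepsilon=t^{1-\theta}\varepsilon\le d/4$. Hence $\|tu+e-e'\|^2\ge t^2-td/2$ on this set, while on $S'$

$$\|tu+e-e'\|^2\le t^2-2td+k^2d^2=t^2-td.$$

Comparing the weights gives $\nu(S')\le2\exp(-td/(4\lambda^2\tau^2))$. Since $td/\lambda^2=t^p/k^2\ge d^p/k^2$, this proves (4.8).

*Step 3: the tail outside a ball.* Put $R_0:=D\varepsilon^{1/\theta}$. By (4.7),

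$$R_0^p/\tau^2\ge D^p(n+\ell(\varepsilon))/6. \tag{4.9}$$

Let $R$ be the smallest of the numbers $2^jR_0$, $j\ge0$, for which some ball $B(e_0,R)$ has mass at least $\frac14$. Below we use Step 2 only with $d\ge R_0/16$ and $k\le129$, so its condition on $d$ holds for large $D$. We also use that a subset of a ball of radius $r$ can be covered by at most $(1+2r/r')^n$ balls of radius $r'$ centred in that subset.

Let $r\ge4R$. Cover the shell $\{r\le\|e-e_0\|\le2r\}$ by at most $17^n$ balls of radius $r/4$ centred in it. Step 2 applies to each such ball $S'$, with $S=B(e_0,R)$, $d=r/2$, $k=5$, and $u$ pointing from $e_0$ to the centre of $S'$. As $p<2$, the shell has mass at most $2\cdot17^n\exp(-r^p/(400\tau^2))$. Summing over $r,2r,4r,\dots$ and using (4.9), we obtain for large $D$

$$\mathbb P(\|E-e_0\|\ge r)\le\exp\big(-r^p/(800\tau^2)\big)\le\tfrac14\qquad(r\ge4R). \tag{4.10}$$

*Step 4: $R=R_0$.* Suppose not. Then every ball of radius $R/2$ has mass less than $\frac14$. By (4.10), $B_0:=B(e_0,4R)$ has mass at least $\frac34$.

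Cover $B_0$ by at most $129^n$ balls of radius $R/16$ centred in $B_0$, and discard those of mass less than $129^{-n}/4$. The remaining balls together carry mass at least $\frac12$, so they do not fit into one ball of radius $R/2$. Two of their centres therefore satisfy $\|a_1-a_2\|\ge R/4$.

Put $u:=(a_1-a_2)/\|a_1-a_2\|$. For every $e$, one of $\langle a_1-e,u\rangle$ and $\langle a_2-e,-u\rangle$ is at least $R/8$. After interchanging $a_1$ and $a_2$ if necessary, the set

$$S:=\{e\in B_0:\langle a_1-e,u\rangle\ge R/8\}$$

has mass at least $\frac38$. Step 2 with $S'=B(a_1,R/16)$, $d=R/16$ and $k=129$ gives

$$\tfrac14\,129^{-n}\le2\exp\big(-(R/16)^p/(4\cdot129^2\tau^2)\big).$$

For large $D$ this contradicts (4.9).

Now put $\eta:=4R_0$. Then $\ell(\eta)\le\ell(\varepsilon)/\theta$, so (4.9) gives $\eta^p/(800\tau^2)\ge n+\ell(\eta)$ for large $D$. Taking $r=t\eta$ in (4.10) shows that $\eta_p(\nu)\le\eta=4D\varepsilon^{1/\theta}$. ∎

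To illustrate the theorem, let $0<\mu\le\frac12$. Let $\nu_n$ be the distribution of $\sigma_n(\zeta_1,\dots,\zeta_n)$, where the $\zeta_i$ are independent with a common fixed density, $\sigma_n\sqrt n\to0$, and (1.2) holds. Then

$$\mathcal E_\mu(\nu_n)=O\big((\sigma_n\sqrt n)^\theta\big)\quad\Longleftrightarrow\quad\mathbb Ee^{c\zeta_1^2}<\infty\ \text{ for some }c>0.$$

Sufficiency follows from (4.6) with $q=2$, after rescaling $\sigma_n$ by a constant. Conversely, the rate forces $\eta_p(\nu_n)=O(\sigma_n\sqrt n)$. This gives $\mathbb P(|\zeta_1-\zeta_2|>C\sqrt n)\le2e^{-n}$ for all large $n$, and hence sub-Gaussian tails.

For standard Laplace components, $\mathbb P(\|E-e_0\|>\eta)\ge e^{-\eta/\sigma_n}$ for every $e_0$, so $\eta_p(\nu_n)\ge\sigma_nn$. Together with (4.6) for $q=1$, this shows that the exact order is $\min\{1,(\sigma_nn)^\theta\}$, although $\|E\|$ is typically of size $\sigma_n\sqrt n$.

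Theorem 4.4 concerns only the prior of [16]. We have not determined whether (4.3) is also necessary when $s>0$.
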